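# Stochastic optimization over the expectation-formulated generalized Stiefel manifold at any condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth expected loss subject to $X^\top\mathbb E[M_\theta]X=I_p$. Existing guarantees need $M=\mathbb E[M_\theta]$ to be positive definite, or need a uniform constraint qualification, and they deteriorate without limit as the condition number $\kappa$ grows. We give a streaming algorithm that, for any positive semidefinite $M$, returns an $\varepsilon$-KKT point with high probability from
$$\tilde O\big(\min\{\sqrt\kappa,\varepsilon^{-1}\}\,\varepsilon^{-3}\big)$$
samples of $M_\theta$. It uses $\tilde O(\varepsilon^{-4})$ stochastic gradients, or $\tilde O(\varepsilon^{-3})$ under mean-square smoothness, whatever the value of $\kappa$. It stores logarithmically many $n\times p$ matrices, and nothing is assumed about its iterates. We prove that the bound on constraint samples is optimal among streaming algorithms for every $\kappa$, up to logarithmic factors. The condition-number-free rate $\varepsilon^{-4}$ is optimal among all algorithms, even with exact gradients.

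## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathbb R^{n\times p}} f(X):=\mathbb E[f_\xi(X)]\quad\text{s.t.}\quad c(X):=X^\top MX-I_p=0,\qquad M:=\mathbb E[M_\theta],\tag{SOEGS}$$
where $f$ and $M$ are accessible only through independent samples of $\xi$ and $\theta$. Let $\|\cdot\|$ be the Frobenius norm and $\Omega:=\{X:\|c(X)\|\le1/2\}$. We work under the following conditions.

**Assumption 1.1 (Blanket assumptions).**

1. $M_\theta$ is symmetric, $\|M_\theta\|_2\le1$ almost surely, and $\mathbb E[M_\theta^2]\preceq M$. Every nonzero eigenvalue of $M$ is at least $1/\kappa$, where $\kappa\in[1,\infty]$.
2. $f$ is continuously differentiable near $\Omega$, and $f_*:=\inf_\Omega f$ is finite. The gradient $\nabla f$ is $1$-Lipschitz on every segment contained in $\Omega$. On $\Omega$, $\nabla f_\xi$ is unbiased and $\mathbb E\|\nabla f_\xi-\nabla f\|^2\le\sigma^2$.
3. We are given $\bar X$ with $\bar X^\top M\bar X\succ0$, and numbers $R_0,\Delta\ge1$, such that every $X\in\Omega$ of the form $\bar XS$ has $\|X\|_2\le R_0$ and $f(X)\le f_*+\Delta$. Moreover, $\|\nabla f(X)\|\le1$ whenever $X\in\Omega$ and $f(X)\le f_*+2\Delta$.

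The choice $\kappa=\infty$ is always allowed, and $\Omega$ may be unbounded. The number $R_0$ involves $M$ only on the $p$-dimensional starting subspace.

The constants equal to $1$ are normalizations, obtained by rescaling $X$, $M_\theta$ and $f$. Thus $\kappa$ compares the size of the samples with the smallest nonzero eigenvalue of $M$. The moment condition in (1) is familiar from least squares [5] and holds whenever $0\preceq M_\theta\preceq I$. After symmetrizing and rescaling, it also holds whenever $M\succ0$ and the samples are bounded, as in [13]. In that case $\Omega$ is compact and any full-rank $\bar X$ can be used.

**Example 1.2 (Generalized canonical correlation analysis).** Let $\theta=(\theta_1,\dots,\theta_q)$ consist of $q$ views, with $\|\theta\|\le1$. Take
$$M_\theta=\mathrm{Diag}(\theta_1\theta_1^\top,\dots,\theta_q\theta_q^\top),\qquad f_\theta(X)=-\frac{\|X^\top\theta\|^2}{4qp}.$$
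Since $\theta\theta^\top\preceq qM_\theta$, the conditions on $f$ hold with $\Delta=\sigma=1$ for every distribution of $\theta$. On the other hand, $\operatorname{tr}M\le1$ forces $\kappa\ge\operatorname{rank}M$. A bound that grows with $\kappa$ therefore grows with the dimension of the data.

### 1.1 Related works

Jiang, Xiao and Liu [13] constructed a sixth-order constraint dissolving penalty for SOEGS with $M\succ0$. They proved that $O(\varepsilon^{-4})$ samples yield an $\varepsilon$-stationary point of this penalty, assuming that the iterates and search directions stay bounded. Their penalty parameter diverges with the condition number. Also, a stationary point of the penalty need not be nearly feasible: $X=0$ is one in Example 1.2. The landing method of Vary, Ablin, Gao and Absil [17] has the same rate for $M\succ0$, provided its iterates remain near the manifold. Singular $M$ is treated in [14], which proves local exactness of a penalty in the deterministic setting.

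For general stochastic equality constraints, [1, 15] obtain $\tilde O(\varepsilon^{-5})$ under a regularity condition. Cui, Shi, Wang and Xiao [9] obtain $O(\varepsilon^{-3})$, which the recent review in [10] lists as the best known bound. They require mean-square smoothness, Lipschitz Hessians, and a lower bound $\nu$ on the singular values of the constraint Jacobian over a convex set containing the iterates. Their constants involve high powers of $1/\nu$. For SOEGS, $\nu$ can be of order $\kappa^{-1/2}$ even on the feasible set. Guarantees for streaming generalized eigenvectors [6] also depend on the smallest eigenvalue of $M$.

We know of no earlier bound for SOEGS that is uniform in $M$, and of none with the sharp dependence on $\kappa$.

### 1.2 Motivation

The following informal count explains our approach. A descent method travels a distance of order $1/\varepsilon$, so the multipliers $\Lambda$ that it meets have size at most about $\lambda=\min\{\sqrt\kappa,1/\varepsilon\}$. It needs $MX\Lambda$ to accuracy $\varepsilon$. Standard variance reduction bounds the variance of $M_\theta(X'-X)\Lambda$ by $\lambda^2\|X'-X\|^2$. This leads to $\lambda^2\varepsilon^{-3}$ samples, which is $\varepsilon^{-5}$ in the worst case.

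The quadratic constraint gives a second bound. If $X$ and $X'$ are feasible, then
$$\operatorname{tr}\big(\Lambda^\top(X'-X)^\top M(X'-X)\Lambda\big)=-2\langle(X'-X)\Lambda,\,MX\Lambda\rangle .$$
Near stationarity $MX\Lambda\approx-\nabla f(X)$ is bounded, so the variance is $O(\lambda\|X'-X\|)$. Estimating differences along a dyadic tree then costs $\lambda\varepsilon^{-3}$ samples at each length scale.

Exact feasibility is out of reach, but it suffices that $c(X)$ change at speed $O(1/\lambda)$. We enforce this by treating the constraint value as a separate variable $C$ in the lifted penalty
$$\Phi(X,C):=f(X)+4\lambda\psi(C),\qquad\psi(C):=\sqrt{\|C\|^2+\varepsilon^2}-\varepsilon,\tag{1}$$
and by descending in a metric that makes motion in $C$ expensive.

Several ingredients are borrowed. Normalized steps with recursive estimators come from SPIDER [11], and tracking of the inner value follows [8, 13]. Nested and dyadic reference points appear in [19, 4, 3]. Our regularized multiplier is of the type used in stabilized SQP [18]. The new element is the variance bound above, together with a step that preserves it along a noisy infeasible path.

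### 1.3 Contributions

In this summary $p$, $\Delta$ and $\sigma$ are fixed.

Theorem 4.6 finds an $\varepsilon$-KKT point of SOEGS itself from $\tilde O(\min\{\sqrt\kappa,\varepsilon^{-1}\}\varepsilon^{-3})$ constraint samples. The number of objective samples does not depend on $\kappa$, and neither count depends on $n$. Hence the $\varepsilon^{-4}$ rate of [13] holds, up to logarithms, with no positive definiteness, no dependence on conditioning and no hypothesis on the iterates. For fixed $\kappa$ we recover the exponent of [9] without Lipschitz Hessians, and conditioning costs only a factor $\sqrt\kappa$ in the constraint samples.

Theorem 5.1 shows that every algorithm needs $\Omega(\min\{\kappa,\varepsilon^{-2}\}\varepsilon^{-2})$ constraint samples. The condition-number-free complexity is therefore $\tilde\Theta(\varepsilon^{-4})$. Theorem 5.2 shows that streaming algorithms need $\Omega(\min\{\sqrt\kappa,\varepsilon^{-1}\}\varepsilon^{-3})$ samples, which matches our upper bound for every $\kappa\ge4$.

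### 1.4 Organization

Section 2 collects notation and tools. Section 3 studies the lifted penalty deterministically. The algorithm and its analysis are in Section 4, and the lower bounds are in Section 5.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_2$ for the spectral norm, $\|W\|_M^2:=\operatorname{tr}(W^\top MW)$, $\Psi(S):=(S+S^\top)/2$, and $\mathbb S^p$ for the symmetric $p\times p$ matrices. The orthogonal projector onto the range of $M$ is $P$. A *batch of size $N$* is the average of $N$ fresh samples of $M_\theta$. Constants in $O(\cdot)$ are absolute.

Assumption 1.1(1) gives
$$0\preceq M\preceq I,\qquad M_\theta=PM_\theta P\ \text{ a.s.},\qquad\mathbb E\|(M_\theta-M)W\|^2\le\|W\|_M^2.\tag{2}$$
The middle identity holds because $\mathbb E\|M_\theta v\|^2=0$ for $v\in\ker M$. For $X\in\Omega$ we have
$$\tfrac12I\preceq X^\top MX\preceq\tfrac32I,\qquad\|MX\|_2^2\le\tfrac32,\qquad\|PX\|_2^2\le\tfrac32\kappa.\tag{3}$$
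Since $\frac12\|\Lambda\|^2\le\langle PX\Lambda,MX\Lambda\rangle$, it follows that
$$\|\Lambda\|\le2\|PX\|_2\|MX\Lambda\|\qquad(X\in\Omega,\ \Lambda\in\mathbb R^{p\times p}).\tag{4}$$

### 2.2 Optimality conditions

**Definition 2.1.** $X$ is an *$\varepsilon$-KKT point* of SOEGS if $\|c(X)\|\le\varepsilon$ and $\|\nabla f(X)+MX\Lambda\|\le\varepsilon$ for some $\Lambda\in\mathbb S^p$.

**Remark 2.2.** This is the usual residual, as in [9, 10]. In [13] the multiplier is prescribed, and the residual is
$$L(X):=\nabla f(X)-MX\Psi(X^\top\nabla f(X)).$$
With $R=\nabla f(X)+MX\Lambda$ one has $L(X)=R-MX\Psi(X^\top R-c(X)\Lambda)$. Suppose $M\succ0$, $\varepsilon\le1/2$ and $\|\nabla f(X)\|\le1$. Then (3) and (4) give $\|L(X)\|\le7\sqrt\kappa\,\varepsilon$ at any $\varepsilon$-KKT point, so the two notions agree up to a constant for fixed $\kappa$. Theorem 5.1(b) shows that no polynomial bound uniform in $\kappa$ is possible for $L$.

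### 2.3 Concentration inequalities

We use the Bernstein form of Pinelis' inequality [16, Theorem 3.4].

**Lemma 2.3.** Let $Z_1,Z_2,\dots$ be martingale differences in a Euclidean space. Suppose that $\|Z_i\|\le a$ and $\sum_i\mathbb E[\|Z_i\|^2\mid\mathcal F_{i-1}]\le v$ almost surely. Then, with probability at least $1-2e^{-\ell}$, every partial sum has norm at most $\sqrt{2v\ell}+a\ell$.

The next estimator goes back to Nemirovski and Yudin; see [12]. We call it the *robust mean*.

**Lemma 2.4.** Let $\ell\in\mathbb N$. The mean of a random vector with variance at most $v$ can be estimated within $r$, with probability at least $1-e^{-\ell}$, from $O(\ell(1+v/r^2))$ samples while storing $O(\ell)$ vectors.

*Proof.* Form $8\ell$ averages, each of $\lceil1+36v/r^2\rceil$ samples. By the Chebyshev and Hoeffding inequalities, with probability at least $1-e^{-\ell}$ more than half of them lie within $r/3$ of the mean. On this event some average lies within $2r/3$ of more than half of the averages, and any such average is within $r$ of the mean. ∎

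## 3 Exactness of the lifted penalty

In Sections 3 and 4, Assumption 1.1 is in force. We fix $0<\varepsilon\le\min\{1/40,\,1/\Delta,\,\Delta/R_0\}$ and set
$$\lambda:=32\min\Big\{\frac\Delta\varepsilon,\ \Delta+\sqrt\kappa\Big\},\qquad\eta:=\frac{\varepsilon^2}\lambda,\qquad\omega:=\frac\varepsilon{64},\qquad\zeta:=\frac\varepsilon{384}.\tag{5}$$
Then $32\Delta\le\lambda\le32\Delta/\varepsilon$ and $\lambda\varepsilon^2\le32$.

Call $X$ *regular* if $X\in\Omega$ and $\|PX\|_2\le\lambda$. By (3), every $X\in\Omega$ with $\|X\|_2\le32\Delta/\varepsilon$ is regular.

### 3.1 Basic properties

The function $\psi$ in (1) is nonnegative and $1$-Lipschitz, and $\nabla\psi$ is $\varepsilon^{-1}$-Lipschitz. It satisfies $\|C\|-\varepsilon\le\psi(C)\le\|C\|$.

The first lemma is the inexact form of the identity in Section 1.2.

**Lemma 3.1.** Let $X$ be regular, $\|X'-X\|\le r$ and $\|c(X')-c(X)\|\le3r/\lambda$. Then for all $\Lambda\in\mathbb R^{p\times p}$,
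$$\|(X'-X)\Lambda\|_M^2\le8r\|\Lambda\|\,\|MX\Lambda\|.$$

*Proof.* Put $D=X'-X$. From $c(X')-c(X)=2\Psi(X^\top MD)+D^\top MD$ we obtain
$$\|D\Lambda\|_M^2=\operatorname{tr}\big(\Lambda^\top(c(X')-c(X))\Lambda\big)-2\langle D\Lambda,MX\Lambda\rangle\le\frac{3r}\lambda\|\Lambda\|^2+2r\|\Lambda\|\|MX\Lambda\|.$$
Now use $\|\Lambda\|\le2\lambda\|MX\Lambda\|$ from (4). ∎

We next define the search direction. Let $g$, $V$ and $C\in\mathbb S^p$ be estimates of $\nabla f(X)$, $MX$ and $c(X)$. Put $\Gamma:=8\lambda\nabla\psi(C)$ and
$$\begin{gathered}\Lambda:=\operatorname*{argmin}_{S\in\mathbb S^p}\ \|g+VS\|^2+\lambda^{-2}\|\Gamma-S\|^2,\\ R:=g+V\Lambda,\qquad T:=(\Gamma-\Lambda)/\lambda,\qquad\rho:=(\|R\|^2+\|T\|^2)^{1/2}.\end{gathered}\tag{6}$$
Finding $\Lambda$ amounts to solving a $p\times p$ Lyapunov equation, at a total cost of $O(np^2)$ operations.

**Lemma 3.2.** If $\rho>0$ and $D:=-\eta R/\rho$, then
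$$\|D\|\le\eta,\qquad\|\Psi(V^\top D)\|\le\eta/\lambda,\qquad\langle g+V\Gamma,D\rangle=-\eta\rho.$$

*Proof.* The optimality condition in (6) is $\Psi(V^\top R)=T/\lambda$. Hence $\Psi(V^\top D)=-\eta T/(\lambda\rho)$, and both bounds follow. Moreover,
$$\langle g+V\Gamma,D\rangle=\langle R,D\rangle+\lambda\langle T,\Psi(V^\top D)\rangle=-\eta\rho.\qquad∎$$

### 3.2 Relationships on $\varepsilon$-KKT points

We say that $(g,V,C)$ is *accurate at $X$* if, with $E:=V-MX$,
$$\begin{gathered}\|g-\nabla f(X)\|\le\omega,\qquad\|C-c(X)\|\le\zeta,\\ \lambda\|E\|_2\le\tfrac18,\qquad\|ES\|\le\omega\|MXS\|\quad\text{for all }S\in\mathbb R^{p\times p}.\end{gathered}\tag{7}$$
Accurate estimates either certify a KKT point or produce a descent step.

**Theorem 3.3.** Let $X$ be regular with $\|c(X)\|\le1/4$ and $\|\nabla f(X)\|\le1$, and let $(g,V,C)$ be accurate at $X$.

1. If $\rho\le\varepsilon/2$, then $X$ is an $\varepsilon$-KKT point.
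2. If $\rho>\varepsilon/2$ and $X^+:=X-\eta R/\rho$, then $[X,X^+]\subset\Omega$, $\|c(X^+)-c(X)\|\le3\eta/\lambda$, and
$$\Phi\big(X^+,\,C+c(X^+)-c(X)\big)\le\Phi(X,C)-\eta\varepsilon/4.$$

*Proof.* Since $V\Lambda=R-g$, we have $(1-\omega)\|MX\Lambda\|\le\|V\Lambda\|\le\rho+1+\omega$. Therefore
$$\|MX\Lambda\|\le1.01(1+\rho).\tag{8}$$

(1) Here $\|MX\Lambda\|\le1.03$, so $\|\nabla f(X)+MX\Lambda\|\le\rho+2.03\,\omega\le\varepsilon$. By (4), $\|\Gamma\|\le\|\Lambda\|+\lambda\rho\le3\lambda$. This means $\|C\|/\sqrt{\|C\|^2+\varepsilon^2}\le3/8$. Hence $\|C\|\le\varepsilon/2$ and $\|c(X)\|\le\varepsilon$.

(2) Let $D=X^+-X$. For $t\in[0,1]$, Lemma 3.2 and (7) give
$$\|c(X+tD)-c(X)\|\le2\|\Psi(V^\top D)\|+2\|E\|_2\eta+\eta^2\le3\eta/\lambda.$$
This proves the first two claims. By the smoothness of $f$ and $\psi$, the change in $\Phi$ is at most
$$\langle\nabla f(X)+MX\Gamma,D\rangle+\frac{\eta^2}2+4\lambda\eta^2+\frac{2\lambda}\varepsilon\Big(\frac{3\eta}\lambda\Big)^2.$$
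The last three terms sum to $\eta\varepsilon\big(\frac\varepsilon{2\lambda}+4\varepsilon+\frac{18}{\lambda^2}\big)\le0.12\,\eta\varepsilon$.

For the first term, write $E\Gamma=E\Lambda+\lambda ET$. Lemma 3.2, (7), (8) and $\omega<\rho/32$ yield
$$\langle\nabla f(X)+MX\Gamma,D\rangle\le-\eta\rho+\eta\big(\omega+1.01\,\omega(1+\rho)+\rho/8\big)\le-0.8\,\eta\rho\le-0.4\,\eta\varepsilon.$$
Adding the two estimates proves the last claim. ∎

## 4 Stochastic optimization algorithm

### 4.1 Dyadic tracking method

Fix a failure probability $\delta\in(0,1)$ and set
$$K:=\Big\lfloor\frac{16\Delta}{\varepsilon\eta}\Big\rfloor+1,\qquad\ell:=\Big\lceil\ln\frac{10K}\delta\Big\rceil=O\Big(\log\frac1{\varepsilon\delta}\Big),\qquad B:=10^8p\ell^3.$$
We have not optimized the constants. Let $m$ be the power of two with $\lambda/4<m\eta\le\lambda/2$, so that $m\le K$. A *phase* is a block of $m$ iterations starting at a multiple of $m$. Let $t'_k$ be the largest power of two dividing $k$, with $t'_0=\infty$, and put $t_k:=\min\{t'_k,m\}$.

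> **Algorithm 1: Dyadic tracking method for SOEGS.**
>
> Draw a batch $\hat M$ of size $Bm$ and set $X_0=\bar X(\bar X^\top\hat M\bar X)^{-1/2}$. Abort if this is undefined or if $\|X_0\|_2>R_0$.
>
> For $k=0,1,\dots,K$:
>
> 1. Draw a batch $\hat M_k$ of size $Bt_k$.
>    - If $t_k=m$, set $V_k=\hat M_kX_k$ and $C_k=X_k^\top V_k-I_p$.
>    - Otherwise set $V_k=V_{k-t_k}+\hat M_k(X_k-X_{k-t_k})$ and $C_k=C_k^-$.
> 2. Form $g_k$ as described below, and compute $R_k,\rho_k$ from $(g_k,V_k,C_k)$ by (6).
> 3. If $\rho_k\le\varepsilon/2$, return $X_k$.
> 4. Set $D_k=-\eta R_k/\rho_k$ and $X_{k+1}=X_k+D_k$.
> 5. Draw a batch $\tilde M_k$ of size $B$ and set $C_{k+1}^-=C_k+\Psi\big(D_k^\top\tilde M_k(X_k+X_{k+1})\big)$.

The second of our two gradient estimators needs an extra condition, which is used nowhere else.

**Assumption 4.1 (Mean-square smoothness).** $\mathbb E\|\nabla f_\xi(X)-\nabla f_\xi(Y)\|^2\le\|X-Y\|^2$ for all $X,Y\in\Omega$.

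Let $m_0$ be the power of two with $\omega/4<m_0\eta\le\omega/2$. If $m_0$ does not divide $k$, set $g_k=g_{k-1}$. Otherwise refresh $g_k$ by one of the following rules.

- **Option I.** Take the robust mean of $\nabla f_\xi(X_k)$ with accuracy $\omega/2$.
- **Option II** (under Assumption 4.1). If $t'_k\eta\ge\sigma$, take the robust mean of $\nabla f_\xi(X_k)$. Otherwise add to $g_{k-t'_k}$ the robust mean of $\nabla f_\xi(X_k)-\nabla f_\xi(X_{k-t'_k})$, with variance bound $(t'_k\eta)^2$. Use accuracy $\omega/(4\ell)$ in both cases.

The *chain* of $k$ starts at $k$ and applies $i\mapsto i-t_i$ until it reaches a multiple of $m$, called its *root*. It has at most $1+\log_2m\le2\ell$ elements, and each element $i$ satisfies $k-i<t_i$. Of the past pairs $(X_i,V_i)$, only those on the current chain are used again. The same holds for Option II, so the algorithm stores $O(np\ell)$ numbers.

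### 4.2 Accuracy of the estimators

The next lemma controls the error of one batch for all multipliers at once. This uniformity is needed because later multipliers depend on the batch.

**Lemma 4.2.** Let $Y\in\mathbb R^{n\times p}$ be fixed, let $\hat M$ be a batch of size $N$, and put $Q:=Y^\top MY+\frac\ell N\|Y\|_2^2I_p$. With probability at least $1-2e^{-\ell}$,
$$\|(\hat M-M)YS\|^2\le\frac{12p\ell}N\,\|S^\top QS\|_2\qquad\text{for all }S\in\mathbb R^{p\times p}.\tag{9}$$

*Proof.* Assume $Y\ne0$ and put $W=YQ^{-1/2}$. Then $\|W\|_M^2\le p$ and $\|W\|^2\le pN/\ell$. By (2), Lemma 2.3 applies to the summands $(M_\theta-M)W/N$ with $v=p/N$ and $a=2\sqrt{p/(N\ell)}$. It gives
$$\|(\hat M-M)W\|\le(2+\sqrt2)\sqrt{p\ell/N}.$$
Multiply on the right by $Q^{1/2}S$. ∎

Let $X^\circ:=\bar X(\bar X^\top M\bar X)^{-1/2}$, which is feasible and regular. Let $\mathcal E_1$ be the event that (9) holds in all of the following cases:

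- the initial batch, with $Y=PX^\circ$;
- each $\hat M_k$ with $t_k=m$, with $Y=PX_k$;
- each $\hat M_k$ with $t_k<m$, with $Y=X_k-X_{k-t_k}$.

Each $Y$ is determined before its batch is drawn. Hence $\mathcal E_1$ fails with probability at most $2(K+2)e^{-\ell}$.

Call the run *admissible up to $k$* if iteration $k$ is reached, $X_0,\dots,X_k$ are regular, and
$$[X_j,X_{j+1}]\subset\Omega,\qquad\|c(X_{j+1})-c(X_j)\|\le3\eta/\lambda\qquad\text{for all }j<k.$$

**Proposition 4.3.** On $\mathcal E_1$, the algorithm does not abort and $\|c(X_0)\|\le\zeta$. If, in addition, the run is admissible up to $k$, then $E_k:=V_k-MX_k$ satisfies both conditions on $E$ in (7), and $\|C_k-c(X_k)\|\le\zeta/2$ whenever $t_k=m$.

*Proof.* First consider a batch of size $Bm$ with $Y=PX$ and $X$ regular. Since $\lambda^2/m<4\varepsilon^2$, we have $Q\preceq2I$. Taking $S=I$ in (9) gives
$$\|X^\top(\hat M-M)X\|^2\le\lambda^2\,\frac{24p\ell}{Bm}\le\frac{96\,\varepsilon^2}{10^8}\le\frac{\zeta^2}4.\tag{10}$$
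This proves the claim about $C_k$.

With $X=X^\circ$, it also shows that $X_0$ is defined. We can write $X_0=X^\circ S_0$ with $S_0S_0^\top=(X^{\circ\top}\hat MX^\circ)^{-1}$. Then $\|c(X_0)\|=\|S_0^\top S_0-I\|=\|S_0S_0^\top-I\|\le\zeta$, and Assumption 1.1(3) gives $\|X_0\|_2\le R_0$.

Now fix $S$ and put $w:=\|S\|\,\|MX_kS\|$. By (4), $\|S\|^2\le2\lambda w$. Unrolling Step 1 gives
$$E_k=\sum_{i\in\text{chain of }k}(\hat M_i-M)Y_i,$$
where $Y_i$ and $Q_i$ denote the matrices attached to $\hat M_i$ in (9). We claim that $\operatorname{tr}(S^\top Q_iS)\le49\,t_i\eta w$ for every $i$ in the chain.

At the root, $\operatorname{tr}(S^\top Q_iS)\le2\|S\|^2\le4\lambda w\le16m\eta w$.

For any other $i$, the iterates $X_i$ and $X_{i-t_i}$ are at most $t_i$ and $2t_i$ steps before $X_k$. By admissibility, Lemma 3.1 applies to both with base point $X_k$. Thus
$$\|Y_iS\|_M^2\le(\sqrt8+\sqrt{16})^2\,t_i\eta w\le47\,t_i\eta w.$$
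The remaining part of $Q_i$ contributes at most $t_i\eta^2\|S\|^2\le2t_i\eta w$. This proves the claim.

By (9) and the triangle inequality over at most $2\ell$ terms,
$$\|E_kS\|^2\le(2\ell)^2\,\frac{12p\ell}B\cdot49\,\eta w\le10^{-4}\,\frac{\varepsilon^2}\lambda\,\|S\|\,\|MX_kS\|.\tag{11}$$
Inserting $\|S\|\le2\lambda\|MX_kS\|$ gives $\|E_kS\|\le\omega\|MX_kS\|$. Inserting instead $\|MX_kS\|\le2\|S\|$ gives $\lambda^2\|E_k\|_2^2\le2\cdot10^{-4}\lambda\varepsilon^2\le1/64$. ∎

We turn to the noise in Step 5. Define
$$\bar C_{j+1}:=C_j+c(X_{j+1})-c(X_j),\qquad N_j:=C_{j+1}^--\bar C_{j+1},\qquad y_j:=\psi(C_{j+1}^-)-\psi(\bar C_{j+1}).$$

**Proposition 4.4.** There is an event $\mathcal E_2$, failing with probability at most $4(K+1)e^{-\ell}$, on which the following holds. Suppose iteration $k$ is completed and $X_0,\dots,X_k$ are regular. If $k_0$ is the start of the phase containing $k$, then
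$$\Big\|\sum_{j=k_0}^kN_j\Big\|\le\frac\zeta2,\qquad\sum_{j=k_0}^ky_j\le\zeta.$$

*Proof.* The matrix $N_j$ is a sum of $B$ martingale differences of the form
$$Z=\Psi\big(D_j^\top(M_\theta-M)(2X_j+D_j)\big)/B.$$
For the analysis, replace them by zero once the algorithm has stopped or has met an iterate $X_j$ that is not regular. By (2) and (3),
$$\|Z\|\le\frac{2\eta(2\lambda+\eta)}B\le a:=\frac{5\varepsilon^2}B,\qquad\mathbb E[\|Z\|^2\mid\text{past}]\le\frac{7p\eta^2}{B^2}.$$
A phase contains at most $mB$ such terms, and $m\eta^2\le\varepsilon^2/2$. Their conditional variances therefore sum to at most $v:=4p\varepsilon^2/B$. Lemma 2.3 bounds all partial sums by $\sqrt{2v\ell}+a\ell\le\zeta/2$.

For the second claim, add the $B$ terms of $N_j$ to $\bar C_{j+1}$ one at a time. This writes $y_j$ as a sum of increments $\psi(C'+Z)-\psi(C')$, where $C'$ is determined by the past. Each increment has absolute value at most $\|Z\|$. By smoothness of $\psi$, its conditional mean is at most $\mathbb E[\|Z\|^2\mid\text{past}]/(2\varepsilon)$. Lemma 2.3, applied to the centered increments, bounds all partial sums by
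$$\frac v{2\varepsilon}+\sqrt{2v\ell}+2a\ell\le\zeta.$$
A union bound over at most $K+1$ phases finishes the proof. ∎

Let $\mathcal E_3$ be the event that every robust mean whose evaluation points lie in $\Omega$ attains its accuracy. It fails with probability at most $(K+1)e^{-\ell}$.

**Proposition 4.5.** On $\mathcal E_3$, admissibility up to $k$ implies $\|g_k-\nabla f(X_k)\|\le\omega$. Options I and II use, respectively,
$$O\big(\ell\,(\Delta\varepsilon^{-2}+\sigma^2\Delta\varepsilon^{-4})\big)\qquad\text{and}\qquad O\big(\ell^3(\Delta\varepsilon^{-2}+\sigma^2\varepsilon^{-2}+\sigma\Delta\varepsilon^{-3})\big)\tag{12}$$
stochastic gradients.

*Proof.* At a refresh the error is at most $\omega/2$; in Option II, $g_k$ is then a sum of at most $2\ell$ robust means. Between refreshes, $\nabla f$ changes by at most $m_0\eta\le\omega/2$.

There are $O(\Delta\varepsilon^{-2})$ refreshes, and the first count follows from Lemma 2.4. In Option II, refresh $k$ costs $O(\ell+\ell^3\varepsilon^{-2}\min\{\sigma,t'_k\eta\}^2)$. The second count follows from
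$$\sum_{k=0}^K\min\{\sigma,t'_k\eta\}^2\le\sigma^2+\sum_{t=1,2,4,\dots}\frac Kt\min\{\sigma,t\eta\}^2\le\sigma^2+4K\eta\sigma$$
and $K\eta=O(\Delta/\varepsilon)$. ∎

### 4.3 Sample complexity

**Theorem 4.6.** Suppose Assumption 1.1 holds and $0<\varepsilon\le\min\{1/40,1/\Delta,\Delta/R_0\}$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-KKT point of SOEGS. It uses
$$O\Big(p\,\ell^4\,\Delta\,\min\Big\{\frac\Delta\varepsilon,\ \Delta+\sqrt\kappa\Big\}\,\varepsilon^{-3}\Big)$$
samples of $M_\theta$, each in a single product with an $n\times p$ matrix. The number of stochastic gradients is given by (12), and the memory is $O(np\ell)$. In particular, with $\kappa=\infty$, $O(p\ell^4\Delta^2\varepsilon^{-4})$ samples of $M_\theta$ suffice for every $M$.

*Proof.* The event $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ fails with probability at most $10Ke^{-\ell}\le\delta$. We work on this event. We show by induction that whenever iteration $k$ is reached, the run is admissible up to $k$ and the hypotheses of Theorem 3.3 hold at $X_k$.

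Admissibility up to $0$ follows from Proposition 4.3. Assume now that the run is admissible up to $k$ and that Theorem 3.3 applies at all earlier iterates.

*The estimates are accurate.* The error of $C_j$ is at most $\zeta/2$ at the start of each phase. Proposition 4.4 then gives $\|C_j^--c(X_j)\|\le\zeta$ for $1\le j\le k$. Together with Propositions 4.3 and 4.5, this shows that $(g_k,V_k,C_k)$ is accurate at $X_k$. It also shows that each reset of $C_j^-$ to $C_j$ raises $\psi$ by at most $2\zeta$.

*The penalty decreases.* Initially $\Phi(X_0,C_0)\le f_*+\Delta+8\lambda\zeta$. Up to iteration $k$ there are $\lfloor k/m\rfloor$ resets and at most $\lfloor k/m\rfloor+1$ phases. Theorem 3.3(2) and Proposition 4.4 give
$$\Phi(X_k,C_k)-f_*\le\Delta-\frac{k\eta\varepsilon}4+12\lambda\zeta\Big(1+\frac km\Big)\le2\Delta-\frac{k\eta\varepsilon}8.\tag{13}$$
The last step uses $12\lambda\zeta=\lambda\varepsilon/32\le\Delta$ and $\lambda<4m\eta$.

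*The induction closes.* Both $f(X_k)-f_*$ and $\psi(C_k)$ are nonnegative, so (13) yields
$$k\eta\le\frac{16\Delta}\varepsilon,\qquad f(X_k)\le f_*+2\Delta,\qquad\psi(C_k)\le\frac\Delta{2\lambda}\le\frac1{64}.$$
Hence $\|\nabla f(X_k)\|\le1$ and $\|c(X_k)\|\le1/64+\varepsilon+\zeta\le1/4$, and Theorem 3.3 applies at $X_k$. If the algorithm does not stop, part (2) gives the two conditions on the new step. Also $\|X_{k+1}\|_2\le R_0+(k+1)\eta\le32\Delta/\varepsilon$, so $X_{k+1}$ is regular. This completes the induction.

Every iteration that is reached satisfies $k\le16\Delta/(\varepsilon\eta)<K$. The algorithm therefore stops in Step 3, and its output is an $\varepsilon$-KKT point by Theorem 3.3(1).

Finally, each power of two $t\le m$ equals $t_k$ for at most $K/t$ indices $1\le k\le K$. So $\sum_{k=0}^Kt_k=O(K\ell)$, and the total number of samples of $M_\theta$ is $O(BK\ell)=O(p\ell^4\Delta\lambda\varepsilon^{-3})$. ∎

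## 5 Lower bounds

Fix $\Delta\ge1$, $\kappa\in[4,\infty]$ and $\varepsilon$. Let $\mathcal P$ be the class of instances, in all dimensions $n$, that satisfy Assumption 1.1 with $p=1$, $\sigma=0$ and $R_0\le\Delta/\varepsilon$. In this section an algorithm may be randomized, has unlimited memory, and receives exact values and gradients of $f$. It draws at most $N$ samples of $M_\theta$ and must succeed with probability at least $2/3$ on every instance in $\mathcal P$. Auxiliary symbols are local to each proof.

### 5.1 Arbitrary algorithms

**Theorem 5.1.** Let $\varepsilon\le1/40$.

- (a) Finding an $\varepsilon$-KKT point requires $N\ge\min\{\kappa,\ \Delta^2/(6\varepsilon^2)\}\big/(486\,\varepsilon^2)$.
- (b) Finding $X$ with $\|c(X)\|\le\varepsilon$ and $\|L(X)\|\le\varepsilon$ requires $N\ge\min\{\kappa,\ e^{\Delta/\varepsilon}/8\}\big/(486\,\varepsilon^2)$.

*Proof.* We use Le Cam's two-point method. Let $1/\mu_0$ be the minimum in the statement, and put $\mu_1=(1+9\varepsilon)\mu_0$. Take $X=(x,z)\in\mathbb R^2$, $\bar X=(1,0)$ and $M_\theta=\mathrm{Diag}(1,b)$, where $b$ is Bernoulli with mean $\mu\in\{\mu_0,\mu_1\}$. Take $f=-2\varepsilon z$ in (a) and $f=-2\varepsilon\operatorname{arsinh}z$ in (b). Since $z^2\le3/(2\mu)$ on $\Omega$, these instances belong to $\mathcal P$.

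Every acceptable output satisfies $\mu z^2\ge1/4$. In (a), the KKT condition gives $|\Lambda x|\le\varepsilon\le|\Lambda\mu z|$. Hence $x^2\le\mu z^2$, and $2\mu z^2\ge1-\varepsilon$. In (b), $\mu z^2<1/4$ would force $x^2\ge1/2$, and then
$$\|L(X)\|^2=4\varepsilon^2\,\frac{x^2z^2+(1-\mu z^2)^2}{1+z^2}\ge2\varepsilon^2.$$

No output is acceptable for both values of $\mu$. Indeed, near-feasibility for both gives $(\mu_1-\mu_0)z^2\le2\varepsilon$, whereas $(\mu_1-\mu_0)z^2=9\varepsilon\mu_0z^2\ge9\varepsilon/4$.

The two laws of the $N$ samples thus have total variation distance at least $1/3$. The Kullback–Leibler divergence per sample is at most $(\mu_1-\mu_0)^2/(\mu_0(1-\mu_0))\le108\,\varepsilon^2\mu_0$. Pinsker's inequality gives $108\,\varepsilon^2\mu_0N\ge2/9$. ∎

### 5.2 Streaming algorithms

Call an algorithm *streaming* if it sees each sample only through one product of $M_\theta$ with a vector chosen before that sample is drawn. We count the output as an objective query. We also require some finite $N_f$, independent of $n$ but otherwise arbitrary, to bound both the number and the norms of the objective queries. Algorithm 1 with $p=1$ is of this type.

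**Theorem 5.2.** There is an absolute constant $c_0>0$ such that, for $\varepsilon\le c_0/\Delta$, every streaming algorithm that finds an $\varepsilon$-KKT point has
$$N\ge c_0\,\Delta\min\{\Delta/\varepsilon,\ \sqrt\kappa\}\,\varepsilon^{-3}.$$

The proof hides random directions in the flat parts of a smooth function, a technique taken from [7, 2]. Here each direction must also be located through the constraint samples.

*Proof.* It suffices to build instances in which $f/A'$ satisfies Assumption 1.1 for some absolute constant $A'\ge1$. An $(\varepsilon/A')$-KKT point for $f/A'$ is an $\varepsilon$-KKT point for $f$, so this only changes $c_0$.

Let $A$ be a large absolute constant, and put $\beta=A^3\varepsilon$ and $r=\sqrt{\kappa/2}$. We may assume $A^2\beta\le1$ and $\varepsilon\Delta\le1$. If $4\beta r>\Delta$, the claim follows from Theorem 5.1(a). Otherwise put
$$h=\Delta/r\ge4\beta,\qquad J=\lfloor\Delta/(\varepsilon r)\rfloor\ge1.$$

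*Step 1: the instances.* Let $u_1,v_1,\dots,u_J,v_J$ be unit vectors in $\mathbb R^d$. Put $U=[u_1,\dots,u_J,0]$, and suppose $\|U\|_2\le2$. Write the variable as
$$X=r\,(a,y,w_1,\dots,w_J),\qquad a\in\mathbb R^{J+1},\quad y,w_i\in\mathbb R^d,$$
and put $z=(a,y)$ and $s_i=\langle v_i,w_i\rangle$.

Let $b$ be Bernoulli with mean $4/\kappa$. Independently, let $G\in\mathbb R^{d\times(J+1)}$ have independent $\mathcal N(0,1/(16d))$ entries, and replace $G$ by $0$ if $\|G\|_2>1/2$. With $Z=\beta U+G$, define
$$M_\theta=\frac b2\begin{pmatrix}I&Z^\top\\Z&I\end{pmatrix}\oplus0,\qquad\text{so that}\qquad M=\frac1{r^2}\begin{pmatrix}I&\beta U^\top\\\beta U&I\end{pmatrix}\oplus0.$$
Then $0\preceq M_\theta\preceq I$, and the nonzero eigenvalues of $M$ are at least $1/\kappa$. Let $\bar X$ be the first coordinate vector, with $R_0=2r\le\Delta/\varepsilon$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $|t|\le1/4$ and $1$ for $|t|\ge1/2$. Define bounded functions $\varphi_1,\varphi_2$, both vanishing at $0$, by
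$$\varphi_1'(t)=1-\chi(t/4),\qquad\varphi_2'(t)=\chi(t/2)\big(1-\chi(t/8)\big).$$
With $\alpha_i=\frac\pi2\chi(s_i/4)$, define the unit vector $\gamma(s)\in\mathbb R^{J+1}$ by
$$\gamma_i=\cos\alpha_i\prod_{j<i}\sin\alpha_j\quad(i\le J),\qquad\gamma_{J+1}=\prod_{j\le J}\sin\alpha_j.$$
The objective is
$$f(X)=r\Big[-\frac h2\,\varphi_1\Big(\frac{\|z\|^2-1}h\Big)-\varepsilon H\Big],$$
$$H=A^4\langle a,\gamma(s)\rangle+\sum_{i=1}^J\Big[A^4\varphi_2(s_i)+4\big(1-\chi(\|y\|/8)\big)\,\chi(Au_i^\top y)\arctan s_i\Big].$$

The first two derivatives of $\gamma$ are bounded independently of $J$. To see this, note that $\partial\gamma/\partial\alpha_k=\Pi_k\,o_k$, where $\Pi_k=\prod_{j<k}\sin\alpha_j$. The vectors $o_k$ are orthonormal, and $o_k$ depends only on $\alpha_k,\dots,\alpha_J$. Also $\|\nabla\Pi_k\|\le1$ and $\|\partial^2\gamma/\partial\alpha_k^2\|\le1$. So the first and second derivatives in any unit direction of $\alpha$ have norm at most $1$ and $3$.

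On $\Omega$ we have $\|z\|^2\le2$, so the factor $1-\chi(\|y\|/8)$ equals $1$. The $i$-th summand of $H$ then depends only on $(u_i^\top y,s_i)$. Consequently, on $\Omega$ and with constants depending only on $A$,
$$|f|=O(rh+r\varepsilon J)=O(\Delta),\qquad\|\nabla f\|=O(1+\varepsilon\sqrt J)=O(1),\qquad\|\nabla^2f\|_2=O\Big(\frac{1+1/h}r\Big)=O(1).$$
Thus $f/A'$ satisfies Assumption 1.1 for a suitable $A'$.

*Step 2: every $\varepsilon$-KKT point has $|s_i|>2$ for all $i$.* In this step the constants in $O(\cdot)$ do not depend on $A$.

Near-feasibility gives $|\|z\|^2-1|\le4\beta\le h$, so $\varphi_1'=1$ at the point. Since $|\chi'(t)|=O(|t|)$, we have $\|\nabla_yH\|=O(A^2)$. Writing the multiplier as $r(1+\nu)$, the $z$-block of the KKT condition reads
$$\nu z+(1+\nu)\beta\,(U^\top y,\,Ua)=A\beta\,(\gamma,0)+O(\beta/A).$$
Taking norms gives $|\nu|=A\beta(1+O(1/A))=O(1/A)$. Dividing by $\nu$ gives the first estimate below, with the sign of $\nu$. Substituting it into the $y$-block gives the second:
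$$a=\pm\gamma+O(1/A),\qquad Ay=-U\gamma+O(1/A).\tag{14}$$

The $w_j$-block of the KKT condition reads
$$\Big|A^4\Big\langle a,\frac{\partial\gamma}{\partial s_j}\Big\rangle+A^4\varphi_2'(s_j)+\frac{4\chi(Au_j^\top y)}{1+s_j^2}\Big|\le1.\tag{15}$$
The last two terms are nonnegative. The first is $O(A^3)$ by (14), because $\gamma$ is orthogonal to $\partial\gamma/\partial s_j$. Since $\varphi_2'(s_j)=1$ when $1\le|s_j|\le2$, no $|s_j|$ lies in $[1,2]$ once $A$ is large.

Suppose $|s_i|<1$ for some $i$, and take the first such index. Then $\gamma=e_i$ and $\partial\gamma/\partial s_i=0$. By (14), $Au_i^\top y=-1+O(1/A)$, so $\chi(Au_i^\top y)=1$. The left side of (15) is then at least $2$, a contradiction.

*Step 3: the cost of each index.* Draw all $u_i,v_i$ independently and uniformly from the sphere, and let $d\to\infty$ with everything else fixed. With probability $1-o(1)$ we have $\|U\|_2\le2$ and no $G$ is truncated. We may therefore use untruncated Gaussians, and the success probability is at least $2/3-o(1)$. We use the standard bound $\Pr(|\langle u,e\rangle|\ge t)\le2e^{-dt^2/2}$ for uniform $u$ and a fixed unit vector $e$.

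Fix $i$. Call an objective query *opening* if $\|y\|<4$ and $|u_i^\top y|\ge1/(4A)$. Call it *hitting* if $|s_i|\ge1/2$. Any other query is answered as if $u_i=v_i=0$. Stop the run at the first opening or hitting query, before it is answered. By Step 2, every successful run is stopped.

Consider the run in which all objective queries are answered as if $u_i=v_i=0$. It agrees with the true run until the stop, and it is independent of $v_i$. The stopping query is thus hitting with probability at most $2N_fe^{-d/(8N_f^2)}=o(1)$. Let $\mathcal O_i$ be the event that the run stops at an opening query. Then $\Pr(\mathcal O_i)\ge1/2$ for large $d$.

For a constraint query, let $\hat a,\hat y$ be unit vectors along its $a$- and $y$-parts, chosen arbitrarily if a part vanishes. The answer is a function of $b$ and, when $b=1$, of the two independent Gaussian vectors
$$Z\hat a\qquad\text{and}\qquad(I-\hat a\hat a^\top)Z^\top\hat y.$$
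We include these in the transcript.

Define a reference experiment, with the same stopping rule, by three changes. Objective queries are answered as if $u_i=v_i=0$. The term $\beta\hat a_iu_i$ is removed from the mean of the first vector. The second vector is replaced by a standard Gaussian on $\hat a^\perp$. No answer now depends on $u_i$, so $\mathcal O_i$ has reference probability at most $2N_fe^{-d/(512A^2)}$.

Conditionally on the hidden vectors and the past, one constraint query contributes at most
$$\frac4\kappa\cdot8d\beta^2\hat a_i^2+O(J\log d)$$
to the Kullback–Leibler divergence of the true experiment from the reference one. Objective queries before the stop contribute nothing.

Let $W_i$ be the sum of $\hat a_i^2$ over all constraint queries of the true run. We combine the chain rule with the inequality $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal O_i)\ln(1/\mathsf Q(\mathcal O_i))-\ln2$ to obtain
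$$\frac{32\,d\beta^2}\kappa\,\mathbb E[W_i]\ge\frac d{1024A^2}-o(d).$$
Now $\sum_iW_i\le N$. Summing over $i$ and letting $d\to\infty$ yields
$$N\ge\frac{\kappa J}{2^{15}A^2\beta^2}\ge\frac{\Delta\sqrt\kappa}{2^{16}A^8\,\varepsilon^3}.\qquad∎$$

Combining Theorems 4.6, 5.1 and 5.2 gives the following.

**Corollary 5.3.** Let $p=1$, $\kappa\ge\max\{4,\Delta^2\}$ and $\varepsilon\le\min\{c_0,1/40\}/\Delta$. The number of constraint samples that streaming algorithms need on $\mathcal P$ is
$$\tilde\Theta\big(\Delta\min\{\Delta/\varepsilon,\sqrt\kappa\}\,\varepsilon^{-3}\big).$$
If $\kappa\ge\Delta^2/\varepsilon^2$, and in particular if $\kappa=\infty$, the number that arbitrary algorithms need is $\tilde\Theta(\Delta^2\varepsilon^{-4})$.

## 6 Conclusion

Ill-conditioning of the constraint in SOEGS costs a streaming method a factor $\min\{\sqrt\kappa,1/\varepsilon\}$ in constraint samples, up to logarithms, and it does not raise the number of objective samples. The reason is that the quadratic constraint itself limits the variance along chords of a nearly feasible path.

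Our results concern first-order points, and the algorithm needs the constants of Assumption 1.1 as input. We do not claim that the factor $p$ or the logarithms are necessary. For algorithms that reuse samples, and for $\kappa\ll\varepsilon^{-2}$, our bounds leave a gap between $\kappa\varepsilon^{-2}$ and $\sqrt\kappa\,\varepsilon^{-3}$.
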